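# Certifying Linear Extrapolation in Regression Discontinuity Designs: Optimal Bands When Linearity May Break

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear extrapolation of a regression discontinuity effect is valid only up to the first point where linearity fails, and that point is unknown. We allow the effect to be continuous and piecewise linear, with bounded slope and at most $k$ unknown knots. The untreated mean is assumed to have three derivatives, bounded by a known constant, on the whole window. We construct a uniform confidence band on the treated side whose width adapts to the true number $j\le k$ of knots. A lower bound shows that its width has the optimal order at every fixed distance from the cutoff, for all $j$ and $k$. If the effect is in fact linear, a shrinking band exists exactly when $k=o(n^{2/9})$. A band that shrinks for all effects with $k$ knots exists exactly when $k=o((n\log n)^{1/5})$. The band also yields a rate-optimal test of linearity against these alternatives.

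## 1 Introduction

A regression discontinuity (RD) design identifies the treatment effect $\tau(x)$ at the cutoff $x=0$. Under differentiability it also identifies $\tau'(0)$ (Dong and Lewbel, 2015). Okamoto (2025) derives a joint confidence region for this pair and converts it into a uniform band for $\tau(x)$, assuming that $\tau$ is linear on a window chosen by the researcher.

That article anticipates that readers may doubt the window. It notes that a skeptical reader can use the band on a shorter window, and it proposes testing $\tau''(0)=0$. Neither device reveals where linearity ends. A single change of slope inside the window, such as the start of a benefit phase-out, invalidates the band beyond that point. The test cannot detect the change, because it uses only data near the cutoff.

This article asks how far the linearity assumption can be weakened, and at what cost in width. Suppose the untreated mean is smooth on the whole window and $\tau$ is piecewise linear. Each knot of $\tau$ on the treated side then appears as a kink in the observed regression, so $\tau$ is identified there. The difficulty is statistical: many small kinks can imitate a smooth bend in the untreated mean.

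Consider a reader who allows up to $k$ knots, with no restriction on their spacing, and an effect that has at most $j\le k$. Define

$$
\rho_n(k,j)=\min\left\{1,\ \left[\frac{k^4}{n}\left(L+\sqrt{kL}+\frac{j}{\log(2+j/\sqrt k)}\right)\right]^{2/7}\right\},\qquad L=\log\left(e+\frac{n}{k^{9/2}}\right).\tag{1}
$$

Our first contribution is a band that is valid for this reader and has width of order at most $\rho_n(k,j)$, without knowledge of $j$. It requires a known bound on three derivatives of the untreated mean and on the slope of $\tau$, a design density bounded above and below, and four error moments. Our second contribution is a matching lower bound for every valid interval at a fixed point $x_0>0$.

Three conclusions follow.

1. **A fixed number of breaks costs little.** The width is of order $(\log n/n)^{2/7}$ over the whole treated window. Okamoto's band, with a bandwidth of the usual order $n^{-1/5}$, has width of order $n^{-1/5}$ at a fixed $x\ne0$ and needs exact linearity.
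2. **Linearity can be certified only up to a limit.** Even if $\tau$ is exactly linear, the width can tend to zero only when $k=o(n^{2/9})$.
3. **Certifying linearity is easier than extrapolating without it.** The worst-case width tends to zero only when $k=o((n\log n)^{1/5})$. Between the two thresholds, no valid band shrinks for all effects, yet ours shrinks whenever the effect is linear.

### Related Literature

Other extrapolation methods use covariates (Angrist and Rokkanen, 2015), multiple cutoffs (Cattaneo et al., 2021), derivative bounds (Dowd, 2020), or a polynomial continuation of the untreated mean given covariates (Hsu et al., 2026). Ghosh et al. (2025) use a linear effect and three derivatives to improve inference at the cutoff. We need neither covariates nor additional cutoffs, and we impose no parametric form on the untreated mean.

Eubank and Speckman (1994) and Pein (2021) study models that add a few breaks to a smooth function. Our question concerns honest inference when the number of breaks is unknown and may grow. Over convex symmetric classes, honest intervals cannot adapt in rate (Low, 1997; Armstrong and Kolesár, 2018). Our classes are not convex, and partial adaptation is possible, much as for the confidence balls of Robins and van der Vaart (2006).

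Several proof devices are borrowed. Estimating a common mean from the empirical characteristic function follows Cai and Jin (2010) and Kotekal and Gao (2024). Averaging over frequencies to test sparsity follows Carpentier and Verzelen (2019). Comparison across scales is in the spirit of Lepski (1990). The lower bounds use mixtures (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999; Cai and Low, 2011). To our knowledge, the rate (1), the multiscale certificate that attains it, and the random splines that show its optimality are new.

### Plan of the Article

Section 2 gives the model and the results. Section 3 concludes. The Appendix contains the construction of the band and all proofs.

## 2 Extrapolation under Piecewise Linear Effects

### 2.1 Setup

We observe a random sample $(X_i,Y_i)$, $i=1,\dots,n$, from a sharp design in which units with $X_i\ge0$ are treated. The window is normalized to $[-1,1]$. Let $g(x)=\mathbb E[Y_i(0)\mid X_i=x]$ and $\tau(x)=\mathbb E[Y_i(1)-Y_i(0)\mid X_i=x]$. Then

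$$
Y_i=\mu(X_i)+\varepsilon_i,\qquad \mu(x)=g(x)+\tau(x)\mathbf 1\{x\ge0\},\qquad \mathbb E[\varepsilon_i\mid X_i]=0 .
$$

Fix a known constant $M\ge3$.

**Assumption 1.** $X_i$ has a density on $[-1,1]$ with values in $[1/M,M]$, and $\mathbb E[\varepsilon_i^4\mid X_i]\le M$.

**Assumption 2.** $g$ is three times continuously differentiable on $[-1,1]$, and $|g'|,|g''|,|g'''|\le M$.

**Assumption 3 (At Most $k$ Breaks).** On $[0,1]$, $\tau$ is continuous and piecewise linear, with at most $k$ knots in $(0,1)$ and $|\tau'|\le M$.

Let $\mathcal P_k$ be the set of distributions satisfying Assumptions 1–3. The case $k=0$ is Okamoto's linearity assumption on the treated part of the window. The error distribution and the conditional variance are unknown.

**Lemma 1.** *Under Assumptions 1–3, $\tau$ is identified on $[0,1]$ by*

$$
\tau(x)=\mu(0)-\mu(0-)+\sum_{u\in[0,1)}\{\mu'(u+)-\mu'(u-)\}(x-u)_+ .
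$$

The term $u=0$ is the usual linear extrapolation. The other terms correct it at each break.

### 2.2 An Honest Confidence Band

Let $\eta_n=(\log n/n)^{1/3}$. For all $k\ge1$ and $j\ge0$ we have $\eta_n\lesssim\rho_n(k,j)$, because $k^4L\gtrsim\log n$.

**Proposition 1.** *Fix $\alpha\in(0,1)$. There are constants $C$ and $n_0$, depending only on $(M,\alpha)$, with the following property. For $n\ge n_0$ and $k\ge1$, there is a band*

$$
\mathcal U(x)=\big[\hat\tau(x)-C(\eta_n+x\hat\rho),\ \hat\tau(x)+C(\eta_n+x\hat\rho)\big],
$$

*computed from the data and $(k,M,\alpha)$, such that for every $0\le j\le k$ and every $P\in\mathcal P_j$,*

$$
P\big[\tau(x)\in\mathcal U(x)\text{ for all }x\in[0,1],\ \text{ and }\ \hat\rho\le C\rho_n(k,j)\big]\ge1-\alpha .
$$

Taking $j=k$ shows that the band is honest, that is, uniformly valid over $\mathcal P_k$.

The construction estimates the counterfactual slope $g'$ by moving outward from the cutoff. Where there is no knot, changes in $g'$ equal changes in the observed slope, so the estimation errors telescope. Near a cluster of knots, the method integrates an estimate of $g''$ instead. This estimate comes from a larger interval, divided into cells of which most contain no knot. The dispersion of the cellwise curvatures certifies its accuracy, and $\hat\rho$ is determined by the finest scale at which all certificates hold.

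### 2.3 How Far the Band Can Be Improved

**Proposition 2.** *Fix $x_0\in(0,1]$ and $\beta\in(0,1)$. There are constants $c>0$ and $n_0$, depending only on $(x_0,\beta)$, with the following property. Let $n\ge n_0$, $k\ge1$ and $0\le j\le k$. If an interval $\mathcal I$ covers $\tau(x_0)$ with probability at least $1-\alpha$ under every $P\in\mathcal P_k$, then*

$$
\sup_{P\in\mathcal P_j}P\big[\operatorname{length}(\mathcal I)\ge c\,\rho_n(k,j)\big]\ge1-2\alpha-\beta .
$$

*This remains true when both classes are restricted to uniform $X_i$ and independent standard normal errors. For $j=0$, the inequality holds at $g=\tau=0$.*

For $\alpha<1/2$, Propositions 1 and 2 therefore determine the optimal width up to constants. Table 1 lists the main cases.

| Knots allowed | Knots present | Optimal width at a fixed $x_0>0$ |
|---|---|---|
| $k\ge1$ fixed | $0\le j\le k$ | $(\log n/n)^{2/7}$ |
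| $k\asymp n^{a}$, $0<a<2/9$ | $j\lesssim\sqrt k$ | $(k^{9/2}\sqrt{\log n}/n)^{2/7}$ |
| $k\asymp n^{a}$, $0<a<2/9$ | $j\asymp n^{b}$, $a/2<b\le a$ | $\min\{1,(k^4j/(n\log n))^{2/7}\}$ |
| $k\gtrsim n^{2/9}$ | any | $1$ |

*Table 1: Order of $\rho_n(k,j)$.*

The formula has a simple interpretation. On an interval of length $w$, a smooth function can change its slope by an amount of order $w^2$. A spline with $k$ knots imitates this bend, and the discrepancy has total squared signal-to-noise ratio $nw^7/k^4$.

The three terms in parentheses in (1) measure how much of this discrepancy can be hidden. The first comes from the unknown location of the bend. The second comes from also randomizing the knots. The third comes from confusing the discrepancy with the $j$ knots of the true effect.

### 2.4 Certifying Linearity

Let $\operatorname{dist}(\tau)$ be the sup-norm distance on $[0,1]$ from $\tau$ to the affine functions.

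**Proposition 3.** *Let $k\ge1$ and $\alpha,\beta\in(0,1)$. There are constants $C'$, $c'>0$ and $n_0$, depending only on $(M,\alpha,\beta)$, such that (i) and (ii) hold for $n\ge n_0$.*

*(i) Some test has size at most $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha$ at every $P\in\mathcal P_k$ with $\operatorname{dist}(\tau)\ge C'\rho_n(k,0)$.*

*(ii) Every test of size at most $\alpha$ on $\mathcal P_0$ has power at most $\alpha+\beta$ at some $P\in\mathcal P_k$ with $\operatorname{dist}(\tau)\ge c'\rho_n(k,0)$.*

*Moreover, along any sequence $k=k_n$, we have $\rho_n(k,0)\to0$ if and only if $k=o(n^{2/9})$, and $\rho_n(k,k)\to0$ if and only if $k=o((n\log n)^{1/5})$.*

The test accepts linearity when the band is narrow and contains a straight line.

### 2.5 Remarks

**What Is Assumed.** Okamoto (2025) needs smoothness only near the cutoff and no known derivative bound. We need Assumption 2 on the whole window. In exchange, we do not need to know where linearity holds. Some restriction on the breaks is indispensable, since a smooth bend in $\tau$ on the treated side cannot be distinguished from one in $g$.

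**The Untreated Side.** For $x<0$ the observed regression is $g$, so knots of $\tau$ there leave no trace. If the treated mean satisfies Assumption 2 instead, reflecting the running variable and exchanging the treatment labels gives the same results on $[-1,0]$.

**Constants.** Our results concern rates. The constants in the construction have not been optimized, and we make no claim about performance at conventional sample sizes.

## 3 Conclusion and Recommendations

When the untreated mean is smooth on the whole window, a bound on the number of breaks can replace the assumption of exact linearity on the treated side. The cost is $\rho_n(k,j)$, and no honest procedure improves its order.

Two recommendations follow for such settings. A check of linearity should use data from the entire treated window, because a check at the cutoff cannot protect an extrapolation. A report should also state how many breaks it allows, because no test excludes an unlimited number of them.

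## Appendix: Proofs

### S1 Proof of Lemma 1

The design identifies $\mu$ on $[-1,1]$. Since $g$ is continuously differentiable, the jump of $\mu$ at zero is $\tau(0)$, and the jump of $\mu'$ at zero is $\tau'(0+)$. The jumps of $\mu'$ in $(0,1)$ are those of $\tau'$. Integrating gives the formula. ∎

### S2 Proof of Proposition 1

In this section, $c$, $C$ and the constants in $\lesssim$ depend only on $(M,\alpha)$, and $n$ is large. All $o(1)$ terms are uniform in $k$ and $P\in\mathcal P_k$.

We use the inequality of Fuk and Nagaev (1971). If the $\xi_i$ are independent and centered, with variances summing to at most $V$, then for $u>0$ and absolute constants $c,C$,

$$
\mathbb P\Big[\big|\textstyle\sum_i\xi_i\big|>u\sqrt V\Big]\le2e^{-cu^2}+C\,\dfrac{\sum_i\mathbb E\xi_i^4}{u^4V^2}.\tag{S.1}
$$

#### Step 1: Scales and local fits

If $k>n^{2/9}$, then $\rho_n(k,j)=1$ and the fallback band in Step 5 suffices. Otherwise, round $k$ up to a power of four, $k=4^R\le4n^{2/9}$. This changes $\rho_n$ by a bounded factor. Let

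$$
\mathcal W=\big\{w\in\{1,\tfrac12,\tfrac14,\dots\}:\ nw^7\ge k^4(L+\sqrt{kL})\big\}.
$$

For $w\in\mathcal W$ and each *level* $r\in\{0,\dots,R\}$, put

$$
h=w/\sqrt k,\qquad \ell=2^rh,\qquad m=128\cdot4^r,\qquad d=\ell/m,\qquad \lambda=\log(e/\ell).
$$

The definition of $\mathcal W$ gives

$$
nh^7\ge\sqrt k\,L,\qquad d\gtrsim n^{-2/9},\qquad \lambda\le2L+\tfrac12\log(128k/m).\tag{S.2}
$$

There are $O(\log^2n)$ pairs $(w,r)$, and at most $i+1$ of them have $\ell=2^{-i}$. We suppress dependence on $(w,r)$.

A level-$r$ *interval* $I$ is a half-open dyadic subinterval of $[0,1)$ of length $\ell$. Divide it into $m$ *cells* $J$ of length $d$. Let $K(I)$ be the number of knots in $I$. Call $I$ *light* if $K(I)\le4^r$. Every level-$R$ interval is light.

By Chernoff's bound, with probability $1-o(1)$ every dyadic interval of length $u\ge n^{-1/2}$ in $[-1,1]$ contains between $nu/(2M)$ and $2Mnu$ observations. We condition on such a design.

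Fit a quadratic by least squares on a dyadic interval of length $u\ge8n^{-1/2}$. Its first, fourth and last eighths supply $\gtrsim nu$ disjoint triples of well-separated design points. Lagrange interpolation then shows that the rescaled Gram matrix has smallest eigenvalue $\gtrsim nu$. Hence the fitted first and second derivatives have weights bounded by $C/(nu^2)$ and $C/(nu^3)$. If the interval contains no knot, Taylor's theorem bounds their biases by $Cu^2$ and $Cu$.

Let $Z_J=\sum_{X_i\in J}W_iY_i$ be the fitted second derivative on a cell $J$. Write $\theta_J$ for its mean and $v_J$ for its variance. There are constants $C_0,C_1$ such that $v_J\le V:=C_1/(nd^5)$ and

$$
|\theta_J-g''(x)|\le C_0\ell\qquad\text{for all }x\in I,\text{ if }J\subset I\text{ contains no knot}.\tag{S.3}
$$

Also $W_i^2\lesssim V/(nd)$.

Let $\bar Y_J$ be the cell mean, and set $\hat v_J=\min\{V,\sum_{X_i\in J}W_i^2(Y_i-\bar Y_J)^2\}$. Write $Y_i-\bar Y_J=\varepsilon_i-\bar\varepsilon_J+b_i$, where $|b_i|\le2Md$. Expanding the square and using the fourth moments gives

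$$
|\hat v_J-v_J|/V\le Cd^2+\Xi_J,\qquad \Xi_J\ge0,\quad \mathbb E\,\Xi_J\lesssim(nd)^{-1/2}.\tag{S.4}
$$

#### Step 2: Curvature estimates with certified radii

Let $A$ be a large constant. For each interval $I$ we define estimates $\hat\gamma_I(y)$ of $g''$, with radii $\omega_I(y)$, for $y=0,1,2,\dots$.

For $y=0$, let $\hat\gamma_I(0)$ be a median of the $Z_J$, $J\subset I$, and set

$$
\omega_I(0)=C_0\ell+A\sqrt{V(1+\lambda/m)}.
$$

For $y\ge1$, put $t_y=\sqrt{y/V}$ and

$$
\hat\varphi_I(t)=\frac1m\sum_{J\subset I}e^{itZ_J+t^2\hat v_J/2},\qquad \varphi_I(t)=\frac1m\sum_{J\subset I}e^{it\theta_J}.
$$

With $\operatorname{sinc}z=\sin z/z$, define

$$
D_I(y,\gamma)=1-\int_0^1\operatorname{Re}\big\{e^{-ist_y\gamma}\varphi_I(st_y)\big\}\,ds=\frac1m\sum_{J\subset I}\big\{1-\operatorname{sinc}(t_y(\theta_J-\gamma))\big\}.
$$

Define $\hat D_I(y,\gamma)$ by the same integral with $\hat\varphi_I$ in place of $\varphi_I$. Let $D_I(y)$ and $\hat D_I(y)$ be the minima over $\gamma\in[-M,M]$. Let $\hat\gamma_I(y)$ be the smallest minimizer of $\hat D_I(y,\cdot)$.

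We have $\min\{z^2,1\}/7\le1-\operatorname{sinc}z\le\min\{z^2/6,2\}$. Taking $\gamma=g''(x)$ with $x\in I$ and using (S.3) gives

$$
D_I(y)\le(t_yC_0\ell)^2/6+2K(I)/m.\tag{S.5}
$$

Put $e_*=Ae\sqrt{2\lambda/m}$. Let $\hat n_I$ count the intervals $I'$ of the same level with $\hat D_{I'}(1)\ge\hat D_I(1)-2e_*$. Set

$$
\hat\lambda_I=\sqrt\lambda+\log\hat n_I\le2\lambda,\qquad e_I(y)=Ae^y\sqrt{\hat\lambda_I/m},
$$

$$
\omega_I(y)=C_0\ell+t_y^{-1}\sqrt{14\,(\hat D_I(y)+e_I(y))_+}\,.
$$

Call $y\ge1$ *admissible* if $t_yC_0\ell\le1/10$ and $e_I(y)\le1/100$. Let $(\hat\gamma_I,\omega_I)$ be the pair with the smallest radius among $y=0$ and the admissible values of $y$.

**Lemma S1.** *For $A$ large enough, there is an event of probability at least $1-\alpha/4-o(1)$ on which the following hold for all $w$, $r$ and $I$.*

*(a) $\sup_\gamma|\hat D_I(y,\gamma)-D_I(y,\gamma)|\le e_I(y)$ for all $y\ge1$.*

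*(b) If $I$ is light, then $\sup_{x\in I}|\hat\gamma_I-g''(x)|\le\omega_I$.*

*Proof.* **(a)** Rank the intervals of each level in decreasing order of $D_I(1)$, breaking ties by position. Given the design, the ranks are not random. Put $\lambda_I=\sqrt\lambda+\log\operatorname{rank}(I)\in[1,2\lambda]$.

The supremum in (a) is at most $\int_0^1|\hat\varphi_I-\varphi_I|(st_y)\,ds$. We bound this integral in three parts.

First, replace $\hat v_J$ by $v_J$. By (S.4), the error is at most $e^y(Cd^2+m^{-1}\sum_J\Xi_J)$, and $d^2\le m^{-2}$. By Markov's inequality, the probability that $m^{-1}\sum_J\Xi_J>m^{-1/2}$ for some interval of a given level is

$$
\lesssim\ell^{-1}\sqrt{m/(nd)}\lesssim k^{1/4}n^{-1/2}h^{-3/2}\lesssim n^{1/18-2/7}.
$$

The sum over all pairs $(w,r)$ is $o(1)$.

Second, let $\psi_J(t)=e^{itZ_J+t^2v_J/2}$. Replacing the errors one at a time by normal variables with the same variances gives, for $0\le t\le t_y$,

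$$
|\mathbb E\psi_J(t)-e^{it\theta_J}|\lesssim e^{y/2}t^3\sum_i|W_i|^3\lesssim e^{y/2}y^{3/2}(nd)^{-1/2}\lesssim e^ym^{-1/2}.
$$

The last step uses $m\lesssim n^{2/9}\lesssim nd$.

Third, the $\psi_J$ are independent and bounded by $e^{y/2}$. Thus

$$
\int_0^1\Big|\frac1m\sum_J(\psi_J-\mathbb E\psi_J)(st_y)\Big|\,ds
$$

has mean at most $e^{y/2}m^{-1/2}$, and it changes by at most $2e^{y/2}/m$ when the data in one cell change. By the bounded differences inequality, it exceeds its mean by $(A/2)e^y\sqrt{\lambda_I/m}$ with probability at most $\exp(-A^2e^y\lambda_I/8)$. For large $A$, summing over $y$, ranks and pairs $(w,r)$ gives at most

$$
C\sum_{i\ge0}(i+1)\exp\big(-A^2\sqrt{1+i\log2}\,/8\big)\le\alpha/8 .
$$

Outside these events, and for large $A$, the supremum in (a) is at most $Ae^y\sqrt{\lambda_I/m}$. In particular, $|\hat D_I(1)-D_I(1)|\le e_*$ for all $I$. Hence $\hat n_I\ge\operatorname{rank}(I)$ and $\hat\lambda_I\ge\lambda_I$, which proves (a).

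**(b)** Let $I$ be light and $y\ge1$ admissible. By (a) and (S.5),

$$
D_I(y,\hat\gamma_I(y))\le\hat D_I(y)+e_I(y)\le\tfrac1{600}+\tfrac1{64}+\tfrac2{100}<\tfrac1{14}.
$$

More than half of the cells contain no knot. One such cell therefore satisfies

$$
1-\operatorname{sinc}\big(t_y(\theta_J-\hat\gamma_I(y))\big)\le2\{\hat D_I(y)+e_I(y)\}<1/7 .
$$

The lower bound on $1-\operatorname{sinc}$, together with (S.3), gives the radius $\omega_I(y)$.

For $y=0$, put $u^2=A^2(1+\lambda/m)$. By (S.1), each cell has $|Z_J-\theta_J|>u\sqrt V$ with probability at most $p_*=2e^{-cu^2}+Cn^{-7/9}$. For large $A$ and $n$, this occurs in at least $m/4$ cells of $I$ with probability at most

$$
(16p_*)^{m/4}\le e^{-cA^2\lambda/4}+n^{-2}.
$$

The sum over all intervals and pairs $(w,r)$ is at most $\alpha/8+o(1)$. Outside these events, in a light interval more than half of the $Z_J$ lie within $\omega_I(0)$ of $g''(x)$, for every $x\in I$. The median then does too. ∎

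#### Step 3: The certificate

Let $B$ be a large constant. Say that $w\in\mathcal W$ *passes* if $\omega_I\le B|I|$ for every interval at every level. This condition is observable. Write $H=\log(2+j/\sqrt k)$ and $G=j/H$.

**Lemma S2.** *For $B$ large enough, the following holds on the event of Lemma S1. If $\tau$ has at most $j\le k$ knots, then every $w\in\mathcal W$ with $nw^7\ge k^4G$ passes.*

*Proof.* Fix an interval $I$ and put $Q=(nw^7/k^4)\sqrt{k/m}$. Direct substitution gives $VQ/m\asymp\ell^2$. It therefore suffices to show that $\omega_I^2\lesssim\ell^2+VQ/m$.

By (S.2), the hypothesis on $w$, and $m\le128k$,

$$
\lambda+\sqrt{m\lambda}+G\lesssim Q,\qquad Q\ge G\sqrt{k/m},\qquad Q\ge\sqrt{kL}/12.\tag{S.6}
$$

If $y=1$ is not admissible, then $V\lesssim\ell^2$ or $m\lesssim\lambda$. In either case $\omega_I(0)^2\lesssim\ell^2+V\lambda/m$, which suffices. So assume that $y=1$ is admissible.

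For admissible $y$, Lemma S1(a) and (S.5) give

$$
\omega_I(y)^2\lesssim\ell^2+\frac Vy\Big(\frac jm+e_I(y)\Big).\tag{S.7}
$$

Let $C_2\ge12$ be a large constant. If $j\le C_2Q$, then (S.7) with $y=1$ suffices. The choice $y=1$ also suffices, by the definition of $\omega_I(1)$, if

$$
\hat D_I(1)\le3e_*+(t_1C_0\ell)^2+G/m .
$$

Suppose both conditions fail, and put $z=j/\sqrt k$. From $j>C_2Q$ and (S.6), we obtain $m>k/H^2$ and $z\ge C_2\sqrt L/12$. Thus $\lambda\lesssim z^2$ by (S.2).

Every $I'$ counted in $\hat n_I$ has $D_{I'}(1)>(t_1C_0\ell)^2+G/m$. By (S.5), each contains at least $G/2$ knots. Hence $\hat n_I\le2H$ and $\hat\lambda_I\lesssim z$.

Let $y_*=\lfloor H/4\rfloor$, which is at least one for large $C_2$. For $1\le y\le y_*$,

$$
e_I(y)\lesssim z^{3/4}m^{-1/2},
$$

with a constant that does not depend on $C_2$. Since $m>k/H^2\ge z^2/H^2$, this is $\lesssim z^{-1/4}H$, and so it is at most $1/100$ for large $C_2$. Since $m\le128k$, it is also $\lesssim j/m$.

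If $y_*$ is admissible, (S.7) gives $\omega_I^2\lesssim\ell^2+VG/m$. Otherwise, the largest admissible $y$ has $t_{y+1}C_0\ell>1/10$. Then $t_y^{-1}\lesssim\ell$, and $\omega_I(y)\lesssim\ell$ because $\hat D_I(y)+e_I(y)\le3$. ∎

#### Step 4: The counterfactual slope

Let $I_b=[bh,(b+1)h)$. For $b=0,\dots,1/h$, let $S_b$ be the derivative at $bh$ of the quadratic fitted on $I_{b-1}$. Put $\delta_b=S_b-\mu'(bh-)$.

Apply (S.1) with $u=A\sqrt{\log(e/h)}$. By (S.2), $\log(e/h)\lesssim nh^7$. After enlarging $A$ and $B$ if necessary, with probability at least $1-\alpha/4-o(1)$,

$$
|\delta_b|\le Bh^2\qquad\text{for all }w\in\mathcal W\text{ and all }b\text{ such that }I_{b-1}\text{ contains no knot}.\tag{S.8}
$$

Set $\tilde\gamma_I=\hat\gamma_I$ at level $R$. Moving down the levels, let $\tilde\gamma_I$ be the point closest to $\hat\gamma_I$ in

$$
[\tilde\gamma_{I^+}-3B|I|,\ \tilde\gamma_{I^+}+3B|I|],
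$$

where $I^+$ is the parent of $I$. For $0\le b<1/h$, let $\Delta_b$ be the point closest to $S_{b+1}-S_b$ in

$$
[h\tilde\gamma_{I_b}-3Bh^2,\ h\tilde\gamma_{I_b}+3Bh^2].
$$

Let $\hat s_w$ be the piecewise linear function on $[0,1]$ with $\hat s_w(bh)=S_0+\sum_{b'<b}\Delta_{b'}$.

**Lemma S3.** *On the event of Lemma S1 and (S.8), every passing $w$ satisfies $\sup_{[0,1]}|\hat s_w-g'|\le(33B+M)w^2$.*

*Proof.* Call an interval *good* if it and all its ancestors up to level $R$ are light. If $I$ is good and has a parent, then $|\hat\gamma_I-\hat\gamma_{I^+}|\le3B|I|$. By induction, $\tilde\gamma_I=\hat\gamma_I$ for every good $I$.

Let $\mathcal H$ be the family of maximal intervals that are not light. These are disjoint, and each has more than $(|I|/h)^2$ knots. Therefore

$$
\sum_{I\in\mathcal H}|I|^2\le kh^2=w^2.\tag{S.9}
$$

If $I_b$ is not good, it lies in some $I\in\mathcal H$, and $I^+$ is good. On $I_b$ we then have

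$$
|\tilde\gamma_{I_b}-g''|\le2B|I|+3B\big(|I|+|I|/2+\cdots\big)\le8B|I|.
$$

Call $b$ *clean* if $b\ge1$, $I_b$ is good, and $I_{b-1}\cup I_b$ contains no knot. For clean $b$,

$$
S_{b+1}-S_b=\int_{I_b}g''+\delta_{b+1}-\delta_b .
$$

This is within $3Bh^2$ of $h\tilde\gamma_{I_b}$, so it equals $\Delta_b$. Along a run of consecutive clean indices, the errors $\Delta_b-\int_{I_b}g''$ telescope to at most $2Bh^2$ in absolute value.

The number of indices that are not clean is at most $1+2k+\sum_{\mathcal H}|I|/h\le4k$, by (S.9). Each has error at most $4Bh^2$, plus $8Bh|I|$ if $I_b\subset I\in\mathcal H$. Together they contribute at most $16Bw^2+8Bw^2$.

There are at most $4k$ clean runs, which contribute at most $8Bw^2$. Also $|S_0-g'(0)|\le Bh^2$. The error at every grid point is thus at most $33Bw^2$. Linear interpolation of $g'$ adds at most $Mh^2$. ∎

#### Step 5: The band

Let $\hat\mu$ be the sample mean of $Y_i$ on dyadic bins whose common length lies in $[\eta_n,2\eta_n)$. The function $\mu$ is $2M$-Lipschitz on each side of zero. By (S.1) with $u$ a large multiple of $\sqrt{\log n}$, we have $\sup|\hat\mu-\mu|\lesssim\eta_n$ with probability $1-o(1)$.

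If some $w$ passes, let $\hat w$ be the smallest one, and set

$$
\hat\tau(x)=\hat\mu(x)-\hat\mu(0-)-\int_0^x\hat s_{\hat w}(u)\,du,\qquad\hat\rho=\hat w^2 .
$$

Otherwise, or if the design condition of Step 1 fails, use the fallback $\hat\tau(x)=\hat\mu(0)-\hat\mu(0-)$ and $\hat\rho=1$.

For large $n$, all the events above hold together with probability at least $1-\alpha$. On them, $|\hat\tau(x)-\tau(x)|\lesssim\eta_n+x\hat\rho$ for all $x\in[0,1]$. This follows from Lemma S3 in the first case and from $|\tau'|\le M$ in the second.

Finally, consider the smallest dyadic $w\le1$ with $nw^7\ge k^4\max\{L+\sqrt{kL},G\}$. If it exists, it passes by Lemma S2, and $\hat\rho\le w^2\lesssim\rho_n(k,j)$. If it does not exist, then $\rho_n(k,j)\asymp1\ge\hat\rho$. ∎

### S3 Proof of Proposition 2

Take $X_i$ uniform and the errors independent standard normal. We construct priors $\Pi_0$ on $\mathcal P_j$ and $\Pi_1$ on $\mathcal P_k$ with three properties:

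- $\tau(x_0)=0$ under $\Pi_0$;
- $\tau(x_0)\ge c\rho_n(k,j)$ under $\Pi_1$;
- the two mixture laws of the sample are within $\beta$ in total variation.

These properties imply the proposition. Under the first mixture, the lower endpoint of $\mathcal I$ is at most zero with probability at least $1-\alpha$. Under the same mixture, the upper endpoint is at least $c\rho_n(k,j)$ with probability at least $1-\alpha-\beta$.

We may assume $k\le n^{2/9}$. Otherwise we use the priors for $(\lfloor n^{2/9}\rfloor,0)$, for which $\rho_n\asymp1$. Keep the notation $G=j/\log(2+j/\sqrt k)$. Step 2 below handles the terms $L+\sqrt{kL}$ in (1), and Step 3 handles $G$. We use whichever gives the larger separation. Below, $C$ is absolute and $a>0$ is a small constant depending on $\beta$.

#### Step 1: A bend and its spline approximations

Fix a smooth convex function $\psi$ with $\psi(u)=0$ for $u\le0$ and $\psi(u)=u-1/2$ for $u\ge1$. For a block $[z,z+w]\subset[x_0/4,x_0/2]$, let

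$$
q(x)=aw^3\psi\big((x-z)/w\big).
$$

Then $0\le q''\le Caw$, $\int q''=aw^2$ and $q(x_0)\ge aw^2x_0/2$. For small $a$, both $q$ and $-q$ satisfy Assumption 2.

Divide the block into $m$ cells of length $d=w/m$. Let $\bar q$ equal $q$ outside the block and interpolate $q$ linearly between the $m+1$ cell endpoints.

For $u$ in a cell, let $T_u$ be the continuous function that vanishes outside that cell, is linear on either side of $u$ within it, and has a slope increase of one at $u$. Then $|T_u|\le d/4$ and $|T_u'|\le1$. Since $T_u$ is the Green's function of the cell,

$$
q=\bar q+\int q''(u)T_u\,du.\tag{S.10}
$$

In both constructions $m\asymp k$ and $w\gtrsim x_0(k^{9/2}/n)^{1/7}$, so $d\gtrsim x_0n^{-2/9}$. With probability $1-o(1)$, every cell used contains at most $nd$ observations. The priors do not depend on the design, so it suffices to bound total variation conditionally on such a design.

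#### Step 2: Hiding a bend when the effect is linear

Let $\Pi_0$ be the point mass at $g=\tau=0$, and put $w=(x_0/4)\rho_n(k,0)^{1/2}$. The interval $[x_0/4,x_0/2]$ contains $N=\lfloor\rho_n(k,0)^{-1/2}\rfloor$ blocks with disjoint interiors. Since

$$
k^4(L+\sqrt{kL})/n\le2Lk^{9/2}/n\le8Le^{-L},
$$

we have $N\gtrsim e^{L/8}$.

Under $\Pi_1$, choose a block uniformly at random and set $g=-q$. If $k\ge3$, take $m=\lfloor(k-1)/2\rfloor$ and

$$
\tau=\bar q+\sum_Jd\,q''(U_J)\,T_{U_J},
$$

where the $U_J$ are independent and uniform on the cells $J$. If $k\le2$, take $m=1$ and $\tau(x)=aw^2(x-z-w/2)_+$.

In each case Assumption 3 holds for small $a$, and $\tau(x_0)=q(x_0)$. The observed regression $\mu=\tau-q$ vanishes outside the block and satisfies $|\mu|\le Cawd^2$.

Let $\mu$ and $\tilde\mu$ be independent draws from $\Pi_1$. The chi-square divergence between the mixtures is

$$
\chi^2=\mathbb E\exp\Big(\sum_i\mu(X_i)\tilde\mu(X_i)\Big)-1 .
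$$

The sum is zero when the blocks differ. When they coincide, each cell contributes at most

$$
\vartheta_0^2:=Ca^2nw^7/m^5\le Ca^2(L+\sqrt{kL})/k
$$

in absolute value.

If $k\le\max\{2,L\}$, the sum is thus at most $Ca^2L$. Otherwise, the contributions of the cells are independent and, by (S.10), have mean zero. Hoeffding's lemma bounds the expectation of the exponential by $\exp(m\vartheta_0^4/2)\le\exp(Ca^2L)$. In both cases, for small $a$,

$$
\chi^2\le\frac{e^{Ca^2L}-1}{N}\lesssim a^2 .
$$

This gives the required priors with separation of order $\rho_n(k,0)$.

#### Step 3: Hiding a bend behind $j$ true knots

Let $C_3$ be a large constant depending on $\beta$. If $j<C_3\sqrt k$, then $G\lesssim C_3\sqrt k$ and Step 2 suffices. So assume $j\ge C_3\sqrt k$, which implies $k\ge C_3^2$. Put

$$
z=\frac{x_0}4,\qquad w=\frac{x_0}4\min\{1,(k^4G/n)^{1/7}\},\qquad m=\lfloor k/8\rfloor,\qquad p=\lceil\log(2+j^2/k)\rceil,
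$$

$$
s=\sqrt{nd^3},\qquad b_0=aw^2/m,\qquad b_1=\sqrt p/(4s),\qquad\vartheta=sb_0 .
$$

The Euclidean norm $\|T_u\|$ of $(T_u(X_i))_i$ is at most $s$. Moreover,

$$
\vartheta^2=a^2nw^7/m^5\le Ca^2j/(kp),
$$

so $b_0\le b_1/2$ for small $a$.

*Matching moments.* Let $F$ be a polynomial of degree at most $p$ with $|F|\le1$ on $[-b_1,b_1]$. Two applications of Bernstein's inequality give $|F''|\le Cp^2/b_1^2$ on $[-b_1/2,b_1/2]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-b_1,b_1]$ such that, for all polynomials $F$ of degree at most $p$,

$$
\int F\,d\sigma=F(b_0)-F(0)-b_0F'(0),\qquad\|\sigma\|\le Cb_0^2p^2/b_1^2\le Ca^2j/k.\tag{S.11}
$$

Write $\sigma=\sigma^+-\sigma^-$. Set $\nu_0=\delta_0+\sigma^+$ and $\nu_1=\delta_{b_0}+\sigma^-$, where $\delta_b$ is a unit point mass. These measures have equal mass, which is at most two for small $a$. Their difference $\nu=\nu_1-\nu_0$ satisfies

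$$
\int F\,d\nu=b_0F'(0)\qquad\text{whenever }\deg F\le p.\tag{S.12}
$$

*The priors.* For $\zeta\in[0,1]$, let $\Lambda_\zeta=\sum bT_u$. The sum runs over a Poisson process of points $(u,b)$ with intensity

$$
b_0^{-1}q''(u)\,du\ \{(1-\zeta)\nu_0+\zeta\nu_1\}(db).
$$

Under the first prior, take $(g,\tau)=(q,\Lambda_0)$. Under the second, take $(g,\tau)=(0,\bar q+\Lambda_1)$. The values of $\tau(x_0)$ are $0$ and $q(x_0)$, respectively.

We check the class restrictions. Under the first prior, the number of points with $b\ne0$ has mean at most $m\|\sigma\|\le Ca^2j$. Each creates at most three knots, so there are more than $j$ knots with probability at most $Ca^2$. Under the second, the number of knots is at most $m+1$ plus a Poisson variable of mean at most $2m$. By Chebyshev's inequality, it exceeds $k$ with probability at most $C/k$.

Let $\kappa_J=b_0^{-1}\int_Jq''\le C$. On a cell $J$, the slope of $\Lambda_\zeta$ is bounded by the sum of $|b|$ over the points in $J$. This sum has second moment at most

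$$
C(b_0^2+b_1^2\|\sigma\|)\le Cb_0^2p^2 .
$$

It therefore exceeds one in some cell with probability at most $Cmb_0^2p^2\le Ca^2$, since $p^2\lesssim m$. Also $|\bar q'|\le1$.

Conditioning the two priors on membership in $\mathcal P_j$ and $\mathcal P_k$ thus changes each mixture by at most $C(a^2+1/k)$. It remains to compare the unconditioned mixtures.

*The distance.* By (S.10), the random regressions

$$
\mu_\zeta=\bar q+(1-\zeta)\int q''(u)T_u\,du+\Lambda_\zeta
$$

interpolate between the two priors. They agree outside the block, and their restrictions to different cells are independent.

Fix a cell $J$ and identify functions with their values at the design points in $J$. Let $\phi$ be the standard normal density in that dimension. The outcomes in $J$ have density $\pi_\zeta(y)=\mathbb E\,\phi(y-\mu_\zeta)$.

The number of Poisson points has a law that does not depend on $\zeta$. Differentiate the law of each mark, and use the identity $\mathbb E[Nf(N-1)]=\mathbb E[N]\,\mathbb E[f(N)]$ for Poisson $N$. Together with the derivative of the deterministic term, this gives

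$$
\partial_\zeta\pi_\zeta(y)=\int_J\frac{q''(u)}{b_0}\,\mathbb E\left[\int\phi(y-\mu_\zeta-bT_u)\,\nu(db)-b_0\,\partial_b\phi(y-\mu_\zeta-bT_u)\big|_{b=0}\right]du .
$$

Differentiation under the expectation is justified because the marks are bounded and $\phi$ has bounded derivatives.

Let $\mathrm{He}_l$ be the Hermite polynomials, with $\mathbb E\,\mathrm{He}_l(Z)^2=l!$ for standard normal $Z$. By their generating function and (S.12), the expression in square brackets equals $\phi(y-\mu_\zeta)\Psi_u(y-\mu_\zeta)$, where

$$
\Psi_u(v)=\sum_{l>p}\frac{\|T_u\|^l\int b^l\,\nu(db)}{l!}\ \mathrm{He}_l\!\left(\frac{\langle v,T_u\rangle}{\|T_u\|}\right).
$$

We set $\Psi_u=0$ if $\|T_u\|=0$. For $l>p$, (S.11) and $\vartheta\le\sqrt p/4$ give

$$
s^l\Big|\int b^l\,\nu(db)\Big|\le\vartheta^l+\|\sigma\|(\sqrt p/4)^l\le Ca^2\frac jk(\sqrt p/4)^l .
$$

By orthogonality and $l!\ge(p/e)^l$,

$$
\int\Psi_u^2\,\phi\le Ca^4\frac{j^2}{k^2}\sum_{l>p}\frac{(p/16)^l}{l!}\le Ca^4\frac{j^2}{k^2}e^{-p}.
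$$

The Cauchy–Schwarz inequality gives

$$
\int\frac{(\partial_\zeta\pi_\zeta)^2}{\pi_\zeta}\le\kappa_J^2\sup_u\int\Psi_u^2\,\phi .
$$

Integrating $\partial_\zeta\sqrt{\pi_\zeta}$ over $\zeta\in[0,1]$ bounds $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2$ by the same order. Squared Hellinger distance is subadditive over the $m$ independent cells. For the full sample it is therefore at most

$$
Ca^4(j^2/k)e^{-p}\le Ca^4 .
$$

Choosing $a$ small, and $C_3$ and $n$ large, makes the total variation distance at most $\beta$. The separation $q(x_0)$ is of order $\min\{1,(k^4G/n)^{2/7}\}$, as required. ∎

### S4 Proof of Proposition 3

**(i)** Accept linearity if $\hat\rho\le C\rho_n(k,0)$ and $\mathcal U$ contains an affine function on $[0,1]$. Proposition 1 with $j=0$ bounds the size by $\alpha$.

If the band covers $\tau$ and the test accepts, then

$$
\operatorname{dist}(\tau)\le2C\{\eta_n+C\rho_n(k,0)\}\lesssim\rho_n(k,0).
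$$

Proposition 1 with $j=k$ then gives the stated power for large $C'$.

**(ii)** Use the priors of Step 2 in Section S3 with $x_0=1$. Under $\Pi_1$, $\tau$ vanishes on $[0,1/4]$ and $\tau(1)\ge c\rho_n(k,0)$. An affine function bounded by $\epsilon$ at $0$ and $1/4$ is bounded by $7\epsilon$ at $1$. Hence $\operatorname{dist}(\tau)\ge\tau(1)/8$. The total variation bound limits the average power under $\Pi_1$ to $\alpha+\beta$.

**The thresholds.** Put $u=n/k^{9/2}$. The quantity $k^4(L+\sqrt{kL})/n$ lies between $1/u$ and $2\log(e+u)/u$. It tends to zero exactly when $u\to\infty$, that is, when $k=o(n^{2/9})$.

For $j=k$, the additional term is $k^5/\{n\log(2+\sqrt k)\}$. It tends to zero exactly when $k=o((n\log n)^{1/5})$, and this condition implies the previous one. ∎

## References

Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. *Journal of the American Statistical Association*, 110.

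Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47.

Cattaneo, M. D., Keele, L., Titiunik, R., and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. *Journal of the American Statistical Association*, 116.

Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. *Review of Economics and Statistics*, 97.

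Dowd, C. (2020). Donuts and distant CATEs: Derivative bounds for RD extrapolation. Working paper.

Eubank, R. L. and Speckman, P. L. (1994). Nonparametric estimation of functions with jump discontinuities. In *Change-Point Problems*, IMS Lecture Notes 23.

Fuk, D. K. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16.

Ghosh, A., Imbens, G., and Wager, S. (2025). PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907.

Hsu, Y.-C., Lee, Y.-Y., Shen, S., and Ura, T. (2026). Generalized regression discontinuity extrapolation. arXiv:2612.25877.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

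Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.

Okamoto, Y. (2025). Joint inference for the regression discontinuity effect and its external validity. arXiv:2509.26380.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34.
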